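\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Algebraic Adversarial Tests for Linear Juntas:\\ Polylogarithmic Dependence on Surface Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

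\begin{abstract}
A classifier on $\R^n$ is a linear $k$-junta if it depends on its input only through $k$ linear forms. De, Mossel and Neeman showed that linear $k$-juntas of Gaussian surface area at most $s$ can be tested with $\poly(k,s,1/\varepsilon)$ queries, and that non-adaptive testers need $s^{\Omega(1)}$ queries. For adaptive testers the known bounds, $\Omega(\log s)$ and $\poly(s)$, are exponentially far apart. We show that the true dependence is polylogarithmic: $\poly(k/\varepsilon)\log^9 s$ queries suffice in every dimension. The tester uses labels alone to mount an algebraic adversarial attack, moving the input by an approximate symmetry of the unknown first layer. As a consequence, low-dimensionality of a ReLU classifier of any depth can be tested with a number of queries polynomial in its number of neurons.
\end{abstract}

\section{Introduction}

Many classifiers use only a few directions of a high-dimensional input. An intersection of $k$ half-spaces is one example, and a neural network with $k$ neurons in its first layer is another. Such functions are called linear $k$-juntas. De, Mossel and Neeman \cite{DMN19} asked whether they can be recognised from a number of queries that is independent of the input dimension, with the compression of deep networks as a motivating case.

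Some regularity is necessary, and they measure it by the Gaussian surface area $s$ of the decision boundary. Their tester makes $\poly(k,s,1/\varepsilon)$ queries. They also prove that a power of $s$ is unavoidable if the queries are fixed in advance. For a tester that chooses its queries adaptively, this gives only the lower bound $\Omega(\log s)$ \cite[Section 1.2]{DMN21}. To our knowledge it has remained open whether the cost of testing is polynomial in $s$ or in $\log s$. The distinction matters in the motivating case, because the surface area of a deep network can be exponential in its size.

We answer this question with an idea from adversarial explainability. Simpson et al.\ \cite{Simpson} observe that a network with first-layer matrix $W$ is invariant under a group determined by $W$ alone, and they construct adversarial examples by acting with this group. They also show that Smooth Grad is equivariant under affine maps, provided its covariance is transformed too. We use a similar smoothed gradient to carry out the attack without knowing $W$, and we accept a function when the attack preserves its labels.

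We make three contributions:
\begin{enumerate}
\item We show how to reduce a vector modulo the symmetry group of a black-box linear junta, at the resolution to which the junta is sensitive. The number of queries is polylogarithmic in $s$ (Theorem \ref{thm:oracle}).
\item We give a test for approximate linearity in Gaussian space whose error does not grow with the dimension (Proposition \ref{prop:blr}). It certifies the reduction when nothing is known about the function.
\item We obtain a tester with the guarantee of \cite{DMN19} and $\poly(k/\varepsilon)\log^9 s$ queries (Theorem \ref{thm:main}). This matches the lower bound up to the exponent of $\log s$.
\end{enumerate}

Section 2 reviews earlier work. Section 3 gives the definitions and states the main theorem. Section 4 constructs the reduction, and Section 5 turns it into a tester. Section 6 draws consequences for adaptivity and for neural networks, and Section 7 lists what remains open. The appendix contains pseudo-code and the standard Gaussian facts (G1)--(G5) used in the proofs.

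\section{Related Work}

\subsection{Testing Juntas and Linear Juntas}

De et al.\ \cite{DMN19} smooth the function isotropically at a scale of order $1/s$ and estimate the rank of a Gram matrix of gradients. The estimates need accuracy $1/\poly(s)$, which causes the polynomial dependence on $s$. In \cite{DMN21} they give a tolerant tester with $k^{\poly(s/\varepsilon)}$ queries, which Nadimpalli \cite{Nadimpalli} has recently applied to intersections of half-spaces. We follow \cite{DMN19}, and the implicit learning method of Diakonikolas et al.\ \cite{implicit}, in evaluating the relevant linear forms without writing them down.

Kothari et al.\ \cite{KNOW} and Neeman \cite{Neeman} test surface area through noise sensitivity. Section \ref{sec:area} is Neeman's rounding argument, which we include to make its independence of $s$ explicit.

For juntas on the uniform Boolean cube, adaptivity saves only a polynomial factor. Blais \cite{Blais} gives an adaptive tester with $\tilde O(k)$ queries, and Chen et al.\ \cite{CSTWX} show that non-adaptive testers need $\tilde\Omega(k^{3/2})$. Arora et al.\ \cite{sparse} treat juntas over the reals. In these works the relevant directions are coordinate axes, so they need not be located to high precision.

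\subsection{Symmetry and Adversarial Attacks}

Simpson et al.\ \cite{Simpson} assume access to the weights and generate symmetries with the matrix exponential. They do not consider query complexity. Hardt and Woodruff \cite{HW}, and recently Cohen and Stemmer \cite{CS}, exploit the kernel of a hidden matrix by adaptive queries. There the responder must approximate the Euclidean norm, whereas the outer function of a linear junta is arbitrary.

Two of our update rules have close relatives. The update of the smoothing covariance is that of exponential natural evolution strategies \cite{xnes}, with an added dilation. Repeatedly correcting and magnifying a residual is the principle of the feedback code of Schalkwijk and Kailath \cite{SK}.

\subsection{Linearity Testing}

Blum, Luby and Rubinfeld \cite{BLR} introduce linearity testing by self-correction, and Fleming and Yoshida \cite{FY} adapt it to Gaussian space. Arora et al.\ \cite{lowdeg} allow additive errors and self-correct with medians. Their error grows by a factor $O(n^{3/2})$, which a dimension-free tester cannot afford. We combine median self-correction with hypercontractivity to avoid any dependence on $n$.

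\section{Linear Juntas and Their Symmetries}

Let $\gamma_n=\N(0,\Id_n)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. All functions are Borel, and a Gaussian matrix has independent standard normal entries. For $f,g:\R^n\to\{0,1\}$ put $\dist(f,g)=\gamma_n\{f\neq g\}$. We call $f$ $\varepsilon$-far from $g$ if $\dist(f,g)\geq\varepsilon$. A query returns the value of $f$ at a chosen point.

\begin{definition}
A function $f:\R^n\to\{0,1\}$ is a \emph{linear $k$-junta} if $f(x)=h(Wx)$ for some $W\in\R^{k\times n}$ and some function $h$. The \emph{surface area} of $f$ is
\[
\Gamma(f)=\liminf_{r\downarrow0}\frac{\gamma_n(A_r\setminus A)}{r},
\]
where $A=f^{-1}(1)$ and $A_r$ is the set of points within distance $r$ of $A$.
\end{definition}

We may assume that $k\leq n$ and $WW^t=\Id_k$, and we do so throughout.

\begin{theorem}\label{thm:main}
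Let $k\geq1$, $s\geq2$ and $0<\varepsilon\leq1/2$. There is an adaptive algorithm which, for every $n$, makes at most $\poly(k/\varepsilon)\log^9s$ queries to $f:\R^n\to\{0,1\}$ and has the following properties.
\begin{enumerate}
\item If $f$ is a linear $k$-junta with $\Gamma(f)\leq s$, it accepts with probability at least $0.9$.
\item If $f$ is $\varepsilon$-far from every linear $k$-junta of surface area at most $(1+\varepsilon)s$, it rejects with probability at least $0.9$.
\end{enumerate}
\end{theorem}

As in \cite{Simpson}, the function $h(Wx)$ is invariant under $P_W\ltimes\ker(W)$, where $P_W=\{g\in\mathrm{GL}_n(\R):Wg=W\}$. The orbits of this group are the cosets of $\ker(W)$, so the invariance characterises linear juntas. We use the following measure of how far a translation is from being a symmetry.

\begin{definition}
The \emph{defect} of $v\in\R^n$ is $D(v)=\Pr[f(y\pm v)\neq f(y)]$, where $y\sim\gamma_n$ and the sign is uniformly random.
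\end{definition}

The defect is even and takes values in $[0,1]$.

\begin{proposition}\label{prop:defect}
Let $f(x)=h(Wx)$ with $\Gamma(f)\leq s$. Then $D(v)$ depends only on $Wv$, and $D(v)\leq2\sqrt{s|Wv|}$.
\end{proposition}

\begin{proof}
The first claim is immediate. It allows us to replace $v$ by $W^tWv$, so that $|v|=|Wv|$. We may also assume $0<|v|\leq1$. Let $u=U_{e^{-t}}f$, where $U$ is the noise operator defined in the appendix. By (G4), $\E|f-u|\leq2s\sqrt{t/\pi}$. By (G1), $u$ is Lipschitz with constant $1/(2\sqrt{\pi t})$, and the law of $y\pm v$ is within $|v|/\sqrt{2\pi}$ of $\gamma_n$ in total variation. Comparing $f$ with $u$ at both $y$ and $y\pm v$ gives
\[
D(v)\leq4s\sqrt{t/\pi}+\frac{|v|}{\sqrt{2\pi}}+\frac{|v|}{2\sqrt{\pi t}}.
\]
For $t=|v|/(8s)$ the right-hand side is at most $5\sqrt{s|v|/(2\pi)}\leq2\sqrt{s|v|}$.
\end{proof}

We now fix the parameters. The first line does not involve $s$.
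\begin{gather*}
b=\frac{\varepsilon}{2k},\qquad a=\sqrt{1-b^2},\qquad \kappa=\frac{b^2\varepsilon}{4},\qquad \delta=\Big(\frac{\kappa}{1000}\Big)^2,\\
\sigma=\frac{\delta^2}{40ks},\qquad \ell=2\log\frac{s}{\delta^8},\qquad T=\Big\lceil\frac{4k\ell^2}{\delta}\Big\rceil,\qquad \alpha=\frac{2\ell}{T},\\
\rho=\frac1{2\sqrt T},\qquad \beta=\delta^2\rho,\qquad \xi=\frac{\beta}{8T}.
\end{gather*}
They satisfy $b\leq1/(4k)$, $\kappa\leq1/k^2$, $T\geq1/\delta\geq10^6k^4$ and $\xi\leq\alpha$.

\section{Reduction Modulo the Symmetry Group}

The vectors that a linear junta cannot distinguish from zero may form a very eccentric set, with widths ranging from $1/s$ to infinity. We therefore smooth with a covariance that adapts to this set.

\subsection{Smoothing in a Frame}

A \emph{frame} is a matrix $B\in\R^{n\times k}$. With $z\sim\gamma_k$, define
\[
\Delta(B)=\E D(Bz),\qquad M(B)=\E[D(Bz)(zz^t-\Id)],\qquad G(B,v)=\E[D(v+Bz)z].
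\]
The vector $G(B,v)$ is the Smooth Grad of $D$ at $v$ with covariance $BB^t$, evaluated along the columns of $B$. For a linear junta, Proposition \ref{prop:defect} gives
\begin{equation}\label{eq:equiv}
G(B,v)=\E[\chi(u+z)z]\quad\text{whenever }Wv=WBu,\qquad\text{where }\chi(z)=D(Bz).
\end{equation}
This is the form in which we use the invariance of \cite{Simpson}, and it resembles their equivariance. However eccentric $WB$ is, it reduces the analysis to a bounded even function under the standard Gaussian measure.

\begin{proposition}\label{prop:taylor}
Let $\chi:\R^k\to[0,1]$ be even and put $M=\E[\chi(z)(zz^t-\Id)]$. Then $\|M\|_F\leq1$. Moreover, for every symmetric matrix $S$ and every $u\in\R^k$,
\begin{align}
\E\chi(e^Sz)&\leq\E\chi(z)+\langle M,S\rangle+\|S\|_F^2,\label{eq:t1}\\
\big|\E[\chi(u+z)z]-Mu\big|&\leq|u|^3.\label{eq:t2}
\end{align}
\end{proposition}

\begin{proof}
The variable $z^tSz-\tr S$ has mean zero and variance $2\|S\|_F^2$. Since $\Var\chi\leq1/4$, we get $\langle M,S\rangle\leq\|S\|_F$, and hence $\|M\|_F\leq1$.

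Let $p_\tau$ be the density of $e^{\tau S}z$. At the point $e^{\tau S}z$ we have
\[
\partial_\tau\log p_\tau=z^tSz-\tr S,\qquad \partial_\tau^2\log p_\tau=-2z^tS^2z\leq0.
\]
Thus $\tau\mapsto\int\chi p_\tau$ has derivative $\langle M,S\rangle$ at $0$. Its second derivative is everywhere at most $\E(z^tSz-\tr S)^2=2\|S\|_F^2$. Taylor's theorem gives \eqref{eq:t1}.

The function $\Psi(u)=\E\chi(u+z)$ is smooth and even, with $\nabla\Psi(u)=\E[\chi(u+z)z]$ and $\nabla^2\Psi(0)=M$. Its first and third derivatives vanish at $0$. A fourth derivative of $\Psi$ along unit vectors equals $\E[\chi(u+z)H(z)]$, where $H$ is a Hermite polynomial of degree four with $\E H^2\leq4!$. It is therefore at most $\sqrt{24}<6$ in absolute value. Taylor's theorem for $\nabla\Psi$ gives \eqref{eq:t2}.
\end{proof}

Two queries give an unbiased sample of $M(B)$ or of $G(B,v)$, and each entry of the sample has second moment at most $2$. Both quantities have norm at most $1$, in the Frobenius and Euclidean norms respectively. By an \emph{estimate} we mean the entrywise median of means of fresh samples, projected onto the unit ball. Estimates of $M(B)$ are symmetric. With
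\begin{equation}\label{eq:cost}
O(k^2\xi^{-2}\log T)
\end{equation}
queries, an estimate has error at most $\xi$ except with probability $\delta^2/T$. We then call it \emph{accurate}.

\subsection{Growing the Frame}

Draw a Gaussian matrix $R\in\R^{n\times k}$. For $0\leq j<T$ define
\begin{equation}\label{eq:frame}
B_0=\sigma R,\qquad B_{j+1}=B_j\exp\Big(\frac{\alpha\Id-\widehat M_j}{2}\Big),
\end{equation}
where $\widehat M_j$ is an estimate of $M(B_j)$. The scalar terms dilate the frame by a total factor $e^{\alpha T/2}=e^\ell$. The terms $\widehat M_j$ hold it back in the directions that $f$ notices. The point of the next proposition is that a dilation of order $\alpha$ costs only order $\alpha^2$ in mean defect.

\begin{proposition}\label{prop:frame}
If every $\widehat M_j$ is accurate, then $\Delta(B_T)\leq\Delta(B_0)+\delta$.
\end{proposition}

\begin{proof}
Put $N=\alpha\Id-\widehat M_j$ and $C=M(B_j)+N$. Then $\|C\|_F\leq\alpha\sqrt k+\xi\leq2\alpha\sqrt k$. Apply \eqref{eq:t1} with $\chi(z)=D(B_jz)$ and $S=N/2$:
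\[
\Delta(B_{j+1})-\Delta(B_j)\leq\tfrac12\langle C,N\rangle-\tfrac14\|N\|_F^2\leq\tfrac14\|C\|_F^2\leq k\alpha^2.
\]
The sum over $j$ is at most $Tk\alpha^2=4k\ell^2/T\leq\delta$.
\end{proof}

\subsection{Coordinates of an Orbit}

Fix the matrices $B_j$ and $\widehat M_j$. Given $x\in\R^n$, we seek $c\in\R^k$ such that $x$ and $B_Tc$ lie on nearly the same orbit. We first shrink $x$ by the factor $e^{-\ell}$. We then let it grow along with the frame, correcting it at each step. Set $c_0=0$ and
\begin{equation}\label{eq:track}
v_j=e^{\alpha(j-T)/2}x-B_jc_j,\qquad c_{j+1}=e^{\widehat M_j/2}\big(c_j+\tfrac12\widehat G_j\big),
\end{equation}
where $\widehat G_j$ is an estimate of $G(B_j,v_j)$. The output is $\phi(x)=c_T$. One run of this procedure is a \emph{call}. Different calls share the frames and otherwise use independent randomness.

\begin{theorem}\label{thm:oracle}
For every $f$, every call satisfies $|\phi(x)|\leq e^T$. If $f(x)=h(Wx)$ and $\Gamma(f)\leq s$, then with probability at least $0.98-\delta^2$ the frames have the following properties.
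\begin{enumerate}
\item $WB_T$ is invertible and $\Delta(B_T)\leq2\delta$.
\item Let $L=(WB_T)^{-1}W$. For each $x$ with $|Wx|\leq2k/\delta$, a call satisfies $|\phi(x)-Lx|\leq\beta$ with probability at least $1-\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Estimates lie in the unit ball, so $|c_{j+1}|\leq e^{1/2}(|c_j|+1/2)$. Induction gives $|c_j|\leq e^j$.

Now let $f(x)=h(Wx)$. The matrix $WR$ is a $k\times k$ Gaussian matrix, so $\|WR\|_F\leq10k$ with probability at least $0.99$. The distance from one of its columns to the span of the others is the absolute value of a standard normal variable. With probability at least $0.99$, all $k$ of these distances are at least $1/(100k)$. Their reciprocals are the norms of the rows of $(WR)^{-1}$, so in that case $\|(WR)^{-1}\|\leq100k^2$. With probability at least $1-\delta^2$, all $\widehat M_j$ are accurate. Assume these three events.

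Each $WB_j$ is invertible by \eqref{eq:frame}. Proposition \ref{prop:defect} and Jensen's inequality give $\Delta(B_0)\leq2\sqrt{10ks\sigma}=\delta$. Property 1 follows from Proposition \ref{prop:frame}.

For property 2, assume that all $\widehat G_j$ are accurate, which has probability at least $1-\delta^2$. Put $u_j=(WB_j)^{-1}Wv_j$. Then $u_T=Lx-\phi(x)$, so it suffices to prove
\begin{equation}\label{eq:ind}
|u_j|\leq\frac\beta2+\frac{j\beta}{2T}\qquad(0\leq j\leq T).
\end{equation}
For $j=0$ we use $e^{-\ell/2}=\delta^8/s$, $e^{-\ell/2}\leq1/\ell$ and $4\sqrt T\leq\ell/\delta$ to get
\[
|u_0|\leq e^{-\ell}\,\frac{100k^2}{\sigma}\,\frac{2k}{\delta}\leq\frac{s\,e^{-\ell}}{\delta^{4}}\leq\frac{\delta^4}{\ell}\leq\frac\beta2.
\]
Suppose \eqref{eq:ind} holds for some $j<T$, and write $\widehat G_j=\widehat M_ju_j+\eta_j$. By \eqref{eq:equiv}, \eqref{eq:t2} and $\beta^2\leq1/(4T)$,
\[
|\eta_j|\leq\xi+|u_j|^3+\xi|u_j|\leq2\xi+\beta^3\leq\frac{\beta}{2T}.
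\]
Since $(WB_{j+1})^{-1}=e^{-\alpha/2}e^{\widehat M_j/2}(WB_j)^{-1}$, equation \eqref{eq:track} gives
\[
u_{j+1}=e^{\widehat M_j/2}\big(u_j-\tfrac12\widehat G_j\big)
=e^{\widehat M_j/2}\big(\Id-\tfrac12\widehat M_j\big)u_j-\tfrac12e^{\widehat M_j/2}\eta_j.
\]
The matrix $\widehat M_j$ is symmetric with norm at most $1$, and $0\leq e^\lambda(1-\lambda)\leq1$ for $\lambda\leq1$. Hence $|u_{j+1}|\leq|u_j|+|\eta_j|$, which completes the induction.
\end{proof}

\begin{remark}
The norm of $L$ can be of order $s$ or larger, while the error $\beta$ is less than $1$. A call can thus reach relative precision $1/s$, although each estimate in it has accuracy only $1/\poly(k,1/\varepsilon,\log s)$.
\end{remark}

\section{Algebraic Adversarial Tests}

When $f$ is not a linear junta, $\phi$ need not resemble a linear map. The tester first checks that it does. It then attacks $f$ along the kernel of that map.

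\subsection{The Linearity Test}

A \emph{linearity trial} draws independent points $p,p'$, makes three calls, and fails if
\[
|\phi(p)+\phi(p')-\phi(p+p')|>3\beta.
\]
In a trial of type 1, both points have law $\N(0,(1+\rho^2)\Id)$. In a trial of type 2, $p$ has this law and $p'\sim\gamma_n$. Define the self-corrected map
\[
\psi(x)=\phi(y+\rho x)-\phi(y),
\]
where each evaluation uses a fresh $y\sim\gamma_n$ and two fresh calls.

\begin{proposition}\label{prop:blr}
Let $\phi:\R^n\to[-e^T,e^T]$ be any randomised function with independent calls. Suppose that each type of linearity trial fails with probability at most $\delta$. Then there is an affine function $A:\R^n\to\R$ such that, for $x\sim\gamma_n$,
\[
\E\min\Big\{1,\frac{|\psi(x)-A(x)|}{\rho\delta}\Big\}\leq26\delta.
\]
\end{proposition}

\begin{proof}
Let $x,x',y,y'$ be independent with law $\gamma_n$. Realise a trial of type 1 by $(p,p')=(y+\rho x,y'+\rho x')$ and a trial of type 2 by $(p,p')=(y+\rho x,y')$. Let $\theta_1(x,x')$ and $\theta_2(x)$ be their failure probabilities given $x,x'$.

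Each $\theta_i$ has the form $U_rg_i$, where $r=\rho/\sqrt{1+\rho^2}$, $0\leq g_i\leq1$ and $\E g_i\leq\delta$. By (G3), with $q=1+r^{-2}=2+4T$, we have $\|\theta_i\|_{L^q}\leq\sqrt\delta\leq1/100$. Also $1/\beta\leq2T^{5/2}\leq e^T$. Markov's inequality therefore gives
\begin{equation}\label{eq:rare}
\Pr[\theta_i>1/20]\leq5^{-q}\leq\tfrac1{25}e^{-4T}\leq\tfrac1{25}\beta^2e^{-2T}.
\end{equation}

Let $m(x)$ be the lower median of $\psi(x)$. Two independent evaluations of $\psi(x)$, using $y$ and $y'$, differ by
\[
\big[\phi(y+\rho x)+\phi(y')-\phi(y+y'+\rho x)\big]-\big[\phi(y'+\rho x)+\phi(y)-\phi(y+y'+\rho x)\big],
\]
where we have inserted the same auxiliary call twice. Each bracket is a trial of type 2, so the difference exceeds $6\beta$ in absolute value with probability at most $2\theta_2(x)$. The second evaluation lies weakly on either side of $m(x)$ with probability at least $1/2$. Hence, for every $x$,
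\begin{equation}\label{eq:median}
\Pr\big[|\psi(x)-m(x)|>6\beta\big]\leq4\theta_2(x).
\end{equation}

Next consider
\[
\Xi=\phi(y+y'+\rho(x+x'))-\phi(y)-\phi(y').
\]
Its lower median given $x,x'$ is a function $\mu(x+x')$ of the sum alone. Evaluate $\psi(x)$ and $\psi(x')$ with these same calls at $y$ and $y'$. Then $|\Xi-\psi(x)-\psi(x')|$ is the quantity tested in a trial of type 1. Suppose that $\theta_1(x,x')$, $\theta_2(x)$ and $\theta_2(x')$ are all at most $1/20$. By \eqref{eq:median}, $|\Xi-m(x)-m(x')|\leq15\beta$ with probability at least $11/20$, and so
\[
|\mu(x+x')-m(x)-m(x')|\leq15\beta.
\]
The left-hand side never exceeds $7e^T$. With \eqref{eq:rare} this yields
\[
\E\big(\mu(x+x')-m(x)-m(x')\big)^2\leq225\beta^2+\tfrac{3\cdot49}{25}\beta^2\leq(16\beta)^2.
\]

Let $m=\sum_dm_d$ be the Hermite decomposition and put $w=(x+x')/\sqrt2$. By (G2), the conditional expectation of $m(x)+m(x')$ given $w$ is $2\sum_d2^{-d/2}m_d(w)$. It is the best approximation in $L^2$ by a function of $w$, so
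\[
(16\beta)^2\geq\sum_{d\geq1}(2-4\cdot2^{-d})\,\E m_d^2\geq\sum_{d\geq2}\E m_d^2.
\]
Thus $A=m_0+m_1$ is affine and $\E|m-A|\leq16\beta$. By \eqref{eq:median}, the expectation in the statement is at most $4\delta+22\beta/(\rho\delta)=26\delta$.
\end{proof}

\subsection{The Symmetry Test}

A \emph{symmetry trial} draws Gaussian matrices $Z=(z_0,\dots,z_k)\in\R^{n\times(k+1)}$ and $\Omega\in\R^{k\times(k+1)}$, and forms
\[
Y=\rho^{-1}\big(\psi(z_0),\dots,\psi(z_k)\big)+\delta\Omega\in\R^{k\times(k+1)}.
\]
It selects a unit vector $c\in\ker(Y)$ by a fixed Borel rule and puts $v=Zc$. For a fresh $y\sim\gamma_n$ it then queries
\[
X^+=ay+bv,\qquad X^-=ay-bv,
\]
and fails if $f(X^+)\neq f(X^-)$. The translation by $2bv$ is our algebraic attack. The noise $\delta\Omega$ prevents small errors in $\psi$ from passing further information about $Z$ to $c$.

The \emph{basic tester} builds the frames once. It then runs $\lceil3/\delta\rceil$ linearity trials of each type and $\lceil3/\kappa\rceil$ symmetry trials, and accepts if none fails. It makes at most $25/\delta$ calls, each consisting of $T$ estimates. By \eqref{eq:cost}, its number of queries is
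\begin{equation}\label{eq:total}
O(\delta^{-1}Tk^2\xi^{-2}\log T)=O(k^2\delta^{-5}T^4\log T)\leq\poly(k/\varepsilon)\log^9s.
\end{equation}

\begin{theorem}\label{thm:complete}
If $f$ is a linear $k$-junta with $\Gamma(f)\leq s$, the basic tester accepts with probability at least $0.95$.
\end{theorem}

\begin{proof}
Condition on frames with the properties in Theorem \ref{thm:oracle}, and write $B=B_T$. Say that a call is good if $|\phi(x)-Lx|\leq\beta$. The argument of each call has law $\N(0,\tau^2\Id)$ with $\tau\leq2$, so $|Wx|>2k/\delta$ has probability at most $\delta^2$. Hence all calls are good except with probability $50\delta$. A linearity trial with good calls cannot fail.

Consider a symmetry trial. If its calls are good, then $|\rho^{-1}\psi(z_i)-Lz_i|\leq2\beta/\rho=2\delta^2$ for each $i$. Since $Yc=0$,
\begin{equation}\label{eq:Lv}
|Lv|=|(LZ-Y)c|\leq2\delta^2\sqrt{k+1}+\delta\|\Omega\|_F.
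\end{equation}
The right-hand side has expectation at most $4k\delta\leq\delta/b$.

For $p\in\R^n$ let $J(p)=\Pr_{z\sim\gamma_k}[f(p+Bz)\neq f(p)]$. This depends only on $Wp$, and its mean under $\gamma_n$ is $\Delta(B)\leq2\delta$. Since $v-BLv\in\ker(W)$, we have
\[
f(X^++Bz)=f\big(X^-+B(z+2bLv)\big).
\]
If the trial fails, this value differs from $f(X^+)$ or from $f(X^-)$, whatever $z$ is. Averaging over $z$ and using (G1) gives
\begin{equation}\label{eq:fail}
\mathbf 1\{f(X^+)\neq f(X^-)\}\leq J(X^+)+J(X^-)+b|Lv|.
\end{equation}

Given $v$, the vector $WX^\pm$ has law $\N(\pm bWv,a^2\Id_k)$. A Gaussian integral shows that its density with respect to $\gamma_k$ has second moment
\[
(1-b^4)^{-k/2}\exp\Big(\frac{b^2|Wv|^2}{1+b^2}\Big).
\]
Now $|Wv|\leq\|WZ\|_F$, and $\|WZ\|_F^2$ is chi-squared with $k(k+1)$ degrees of freedom. The expectation of this second moment is therefore at most
\[
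(1-b^4)^{-k/2}(1-2b^2)^{-k(k+1)/2}\leq(1-2b^2)^{-2k^2}\leq2.
\]
As $J^2\leq J$, the Cauchy--Schwarz inequality gives $\E J(X^\pm)\leq2\sqrt\delta$.

By \eqref{eq:Lv} and \eqref{eq:fail}, the probability that a symmetry trial has good calls and fails is at most $4\sqrt\delta+\delta\leq5\sqrt\delta$. There are at most $4/\kappa$ such trials, and they contribute $20\sqrt\delta/\kappa=0.02$ in total. The probability of rejection is at most $0.02+\delta^2+50\delta+0.02<0.05$.
\end{proof}

The next theorem assumes no regularity of $f$.

\begin{theorem}\label{thm:sound}
If $f$ is $\varepsilon$-far from every linear $k$-junta, the basic tester rejects with probability at least $0.95$.
\end{theorem}

\begin{proof}
Condition on arbitrary frames, so that the trials are independent. If one type of linearity trial fails with probability greater than $\delta$, the tester accepts with probability at most $e^{-3}<0.05$. Otherwise Proposition \ref{prop:blr} applies to each coordinate of $\phi$ and gives an affine map $A:\R^n\to\R^k$. It suffices to show that a symmetry trial then fails with probability at least $\kappa$.

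Define an \emph{ideal trial} by replacing each $\psi(z_i)$ with $A(z_i)$ in the definition of $Y$. Given $Z$ and the values of $\psi$, the two versions of $Y$ are Gaussian with covariance $\delta^2\Id$. By (G1) and Proposition \ref{prop:blr}, the two laws of $(Z,Y)$ have total variation distance at most $26k(k+1)\delta\leq\kappa$. We will show that an ideal trial fails with probability at least $2\kappa$.

Choose a $k$-dimensional subspace $V$ containing the gradients of the coordinates of $A$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. In an ideal trial, $c$ is a function of $(\Pi Z,\Omega)$. Consequently $\Pi^\perp v=(\Pi^\perp Z)c$ is a standard Gaussian vector of $V^\perp$, independent of $(\Pi Z,\Omega,y)$. It follows that $\Pi^\perp X^+$ and $\Pi^\perp X^-$ are standard Gaussian vectors with correlation $r=a^2-b^2$, and that this pair is independent of $(\Pi X^+,\Pi X^-)$.

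For $p\in V$ let $\bar f(p)$ and $\Lambda(p)$ be the mean and variance of $f(p+w)$, where $w$ is a standard Gaussian vector of $V^\perp$. Condition on $(\Pi X^+,\Pi X^-)$ and write $\Lambda^\pm=\Lambda(\Pi X^\pm)$. The conditional failure probability is the second moment of $f(X^+)-f(X^-)$. By (G2) it is at least
\begin{equation}\label{eq:var}
\Lambda^++\Lambda^--2r\sqrt{\Lambda^+\Lambda^-}\geq(1-r^2)\Lambda^+=4a^2b^2\Lambda^+\geq2b^2\Lambda^+.
\end{equation}

It remains to bound $\E\Lambda^+$. Let $p$ be a standard Gaussian vector of $V$. The function $x\mapsto\mathbf 1\{\bar f(\Pi x)>1/2\}$ is a linear $k$-junta at distance $\E\min\{\bar f(p),1-\bar f(p)\}$ from $f$. This distance is at least $\varepsilon$. Since $\Lambda=\bar f(1-\bar f)$, we get $\E\Lambda(p)\geq\varepsilon/2$.

The vector $a\Pi y+b\Pi z_0$ has the same law as $p$. Applying (G1) conditionally on $(Z,\Omega)$, its total variation distance from $\Pi X^+$ is at most
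\[
\frac{b}{2a}\,\E|\Pi(v-z_0)|\leq\frac ba\,\E\|\Pi Z\|_F\leq2bk=\varepsilon.
\]
As $0\leq\Lambda\leq1/4$, we obtain $\E\Lambda^+\geq\varepsilon/4$. By \eqref{eq:var}, an ideal trial fails with probability at least $b^2\varepsilon/2=2\kappa$.
\end{proof}

\subsection{The Surface Area Test}\label{sec:area}

We must still reject functions that are close only to linear juntas of large surface area. The rounding argument below is due to Neeman \cite{Neeman}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\nu=\varepsilon^2/48$ and $\varepsilon'=\varepsilon\nu/8$, and define $t$ by $2s\sqrt{2t/\pi}=\nu$. Use $O(1/\varepsilon'^2)$ queries to approximate the noise sensitivity $\NS_{2t}(f)$ to within $\varepsilon'$, with probability at least $0.95$. Accept if the result is at most $\nu+\varepsilon'$ and the basic tester, run with $\varepsilon'$ in place of $\varepsilon$, accepts. The query bound follows from \eqref{eq:total}. Property 1 follows from (G4) and Theorem \ref{thm:complete}.

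Suppose that $f$ is rejected with probability less than $0.9$. Then $\NS_{2t}(f)\leq\nu+2\varepsilon'$. By Theorem \ref{thm:sound} there is also a linear $k$-junta $g$ with $\dist(f,g)<\varepsilon'$. Hence
\[
\NS_{2t}(g)\leq\nu+4\varepsilon'=(1+\varepsilon/2)\nu.
\]
If $g$ is almost everywhere constant, then $f$ is close to a function of surface area zero and we are done. Otherwise put $u=U_{e^{-t}}g$ and $H=\Phi^{-1}\circ u$, where $\Phi$ is the standard normal distribution function. By (G5), $H$ is Lipschitz with constant $1/\sqrt{2t}$. Each $g_\lambda=\mathbf 1\{H>\lambda\}$ is a linear $k$-junta.

Let $F$ be the distribution function of $H$ under $\gamma_n$. A point within distance $r$ of $\{H>\lambda\}$ has $H\geq\lambda-r/\sqrt{2t}$. Thus $\Gamma(g_\lambda)\leq F'(\lambda)/\sqrt{2t}$ wherever $F$ is differentiable, which is almost everywhere.

The function $\omega=2\Phi(1-\Phi)$ has integral $2/\sqrt\pi$, and $\E\omega(H)=\E[2u(1-u)]=\NS_{2t}(g)$. Draw $\lambda$ with density $\sqrt\pi\,\omega/2$. Since $\int\omega F'\,d\lambda\leq\int\omega\,dF$,
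\[
\E\frac{F'(\lambda)}{\sqrt{2t}}\leq\frac{\sqrt\pi}{2\sqrt{2t}}\NS_{2t}(g)\leq(1+\varepsilon/2)s.
\]
By Markov's inequality, $\Gamma(g_\lambda)\leq(1+\varepsilon)s$ with probability at least $\varepsilon/3$.

We have $\omega(\lambda)\leq e^{-\lambda^2/2}$, so the density of $\lambda$ is at most $3\Phi'$. Hence $\Pr[g_\lambda(x)\neq g(x)]\leq3|g(x)-u(x)|$ for every $x$, and
\[
\E\dist(g,g_\lambda)\leq3\NS_t(g)\leq3\NS_{2t}(g)\leq4\nu.
\]
So $\dist(g,g_\lambda)\geq\varepsilon/2$ has probability at most $8\nu/\varepsilon=\varepsilon/6$. Some $\lambda$ therefore satisfies both $\Gamma(g_\lambda)\leq(1+\varepsilon)s$ and $\dist(f,g_\lambda)<\varepsilon$. This proves property 2.
\end{proof}

\section{Applications}

\subsection{The Power of Adaptivity}

De et al.\ \cite[Section 5]{DMN19} prove the following lower bound. For some constant $\varepsilon_0>0$, any non-adaptive algorithm that distinguishes linear $1$-juntas of surface area at most $s$ from functions $\varepsilon_0$-far from every linear $1$-junta makes $s^{\Omega(1)}$ queries.

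\begin{corollary}
As $s\to\infty$, this problem has adaptive query complexity $(\log s)^{\Theta(1)}$ and non-adaptive query complexity $s^{\Theta(1)}$.
\end{corollary}

\begin{proof}
The non-adaptive bounds are those of \cite{DMN19}. An adaptive algorithm with $q$ queries can be simulated by fewer than $2^q$ non-adaptive queries, so $q=\Omega(\log s)$, as noted in \cite{DMN21}. Theorem \ref{thm:main} gives the adaptive upper bound.
\end{proof}

\subsection{Deep Neural Networks}

\begin{corollary}
Let $f=\mathbf 1\{F>0\}$, where $F:\R^n\to\R$ is a feed-forward ReLU network with at most $N\geq1$ hidden neurons, of any depth and with arbitrary real weights. Then $\poly(k/\varepsilon)N^9$ queries to $f$ suffice to distinguish, with probability at least $0.9$, whether $f$ is a linear $k$-junta or is $\varepsilon$-far from every linear $k$-junta.
\end{corollary}

\begin{proof}
Split $\{F>0\}$ by activation pattern. This writes it as a union of at most $2^N$ sets, each an intersection of at most $N+1$ half-spaces. A point outside $\{F>0\}$ and within distance $r$ of it lies outside one of these half-spaces and within distance $r$ of that half-space. Each such slab has measure at most $r$, so $\Gamma(f)\leq(N+1)2^N$. Apply Theorem \ref{thm:main} with this value of $s$.
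\end{proof}

The sawtooth networks of Telgarsky \cite{Telgarsky} give linear $1$-juntas of surface area $2^{\Omega(N)}$. The query bound of \cite{DMN19} is therefore exponential in $N$ on this class.

\section{Conclusions and Future Work}

We have shown that the adaptive cost of testing linear juntas is polylogarithmic in their surface area. The tester reduces vectors modulo the symmetry group of the unknown first layer, certifies that the reduction is linear, and checks that the resulting attack preserves labels.

We have not determined the exact exponent of $\log s$, which lies between $1$ and $9$, and we have not optimised the polynomial in $k/\varepsilon$. It is natural to ask whether $\poly(k/\varepsilon)\log s$ queries suffice. Our completeness proof also uses exact invariance, through equation \eqref{eq:equiv}. It does not cover tolerant testing, where functions close to a linear junta must be accepted too.

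\appendix
\section{Appendix}

\subsection*{Pseudo-code for the Basic Tester}

\begin{algorithm}[H]
\caption{Basic tester}
\begin{algorithmic}[1]
\Require Query access to $f$; parameters $k,s,\varepsilon$
\State $B_0\gets\sigma R$ for a Gaussian matrix $R\in\R^{n\times k}$
\For{$j=0,\dots,T-1$}
\State $\widehat M_j\gets$ estimate of $M(B_j)$
\State $B_{j+1}\gets B_j\exp((\alpha\Id-\widehat M_j)/2)$
\EndFor
\State Run $\lceil3/\delta\rceil$ linearity trials of each type and $\lceil3/\kappa\rceil$ symmetry trials
\State \Return accept if no trial fails, and reject otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{One call $\phi(x)$}
\begin{algorithmic}[1]
\Require Point $x\in\R^n$; the matrices $B_j$ and $\widehat M_j$
\State $c\gets0$
\For{$j=0,\dots,T-1$}
\State $\widehat G\gets$ estimate of $G(B_j,\,e^{\alpha(j-T)/2}x-B_jc)$
\State $c\gets\exp(\widehat M_j/2)(c+\widehat G/2)$
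\EndFor
\State \Return $c$
\end{algorithmic}
\end{algorithm}

\subsection*{Gaussian Analysis}

Let $x,y$ be independent with law $\gamma_n$ and let $0\leq r\leq1$. The vectors $x$ and $x'=rx+\sqrt{1-r^2}\,y$ are said to have correlation $r$. The noise operator is $U_rg(x)=\E[g(x')\mid x]$. For $f:\R^n\to\{0,1\}$ and $r=e^{-t}$, the noise sensitivity is
\[
\NS_t(f)=\Pr[f(x)\neq f(x')]=\E|f-U_{e^{-t}}f|.
\]
The following facts hold in every dimension.

\begin{itemize}
\item[(G1)] The total variation distance between $\N(\mu,\tau^2\Id)$ and $\N(\mu',\tau^2\Id)$ is at most $|\mu-\mu'|/(\sqrt{2\pi}\,\tau)$.
\item[(G2)] Each $g\in L^2(\gamma_n)$ is an orthogonal sum $\sum_{d\geq0}g_d$ of Hermite components of degree $d$, and $U_rg=\sum_dr^dg_d$ \cite[Chapter 11]{OD}. Consequently $\Cov(g(x),g'(x'))\leq r\sqrt{\Var g\,\Var g'}$ for all $g,g'\in L^2(\gamma_n)$, and $\NS_t(f)$ is non-decreasing in $t$.
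\item[(G3)] Nelson's hypercontractive inequality states that $\|U_rg\|_{L^q}\leq\|g\|_{L^2}$ for $r>0$ and $q=1+r^{-2}$ \cite[Chapter 11]{OD}.
\item[(G4)] For every $f:\R^n\to\{0,1\}$ and $t>0$, we have $\NS_t(f)\leq2\sqrt{t/\pi}\,\Gamma(f)$. See \cite{Ledoux} and \cite[Lemma 15]{DMN19}.
\item[(G5)] If $g:\R^n\to\{0,1\}$ is not almost everywhere constant and $t>0$, then $\Phi^{-1}\circ U_{e^{-t}}g$ is Lipschitz with constant $(e^{2t}-1)^{-1/2}\leq(2t)^{-1/2}$ \cite{BL}.
\end{itemize}

\end{document}
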